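\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{mainres}{Main results}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cal}{\mathcal{C}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ph}{\hat{\mathbf{p}}}
\newcommand{\Ind}[1]{\mathbf{1}[#1]}
\newcommand{\norm}[1]{\|#1\|}

\title{Short Proofs of Properness and Concentration\\ for Calibrated Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haghtalab, Musco, and Waggoner showed that many local loss functions become strictly proper, strongly proper, concentrating, and sample proper when the candidate distribution is calibrated. We give short, self-contained proofs of these four results. For strong properness, we observe that the curvature term in a tangent inequality is a weighted square of a $[0,1]$-valued random variable whose mean is exactly the total variation distance. This removes the need to analyze the level sets of the candidate separately. For concentration, we use only that the inverse probability of a sample has mean at most the size of the domain. The proofs also improve the statements: the strong properness bound gains a factor of four, and the finite-sample results no longer need a growth assumption on the loss.
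\end{abstract}

\section{Introduction}

A model $\q$ of an unknown distribution $\p$ on $N$ outcomes is usually judged by its average loss on samples from $\p$. When $N$ is huge, the loss on an outcome $x$ should be computable from the single number $q_x$. Such a \emph{local} loss can be written as $\ell(\q,x)=f(1/q_x)$, and $f=\ln$ gives the log loss. Haghtalab, Musco, and Waggoner~\cite{HMW} showed that many other choices of $f$ are sound, provided that $\q$ is \emph{calibrated}: each level set of $\q$ has the same mass under $\p$ as under $\q$. The purpose of this paper is to simplify the proof.

\paragraph{Motivating example.}
For the linear loss $\ell(\q,x)=-q_x$, the expected loss of $\q$ exceeds that of $\p$ by
\[
\sum_x p_x(p_x-q_x)=\sum_x q_x(p_x-q_x)+\sum_x (p_x-q_x)^2 .
\]
Calibration cancels the first sum on the right. The second is at least $\norm{\p-\q}_1^2/N$, by one application of Cauchy--Schwarz to the whole domain. The level sets are not needed to bound the quadratic term, and we will see that the same is true for a general loss.

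\paragraph{Approach and results.}
Draw $X\sim\p$ and consider
\[
Z=\frac1{q_X}\qquad\text{and}\qquad W=\Big(1-\frac{q_X}{p_X}\Big)_+ ,
\]
where $a_+=\max(a,0)$. Our proofs rest on the means of these two variables. For every $\q$ we have $\E W=\frac12\norm{\p-\q}_1$, and for calibrated $\q$ we have $\E Z\le N$. The excess loss dominates a weighted second moment of $W$, so the first fact relates it to distance. The second fact controls rare outcomes, both in expectation and on a sample. From these we recover the four-part main result of~\cite{HMW}.

\begin{mainres}[Informal summary]
Let $\ell(\q,x)=f(1/q_x)$ with $f$ concave and non-decreasing. Over calibrated candidates:
\begin{enumerate}
\item Strict concavity of $f$ makes $\ell$ strictly proper.
\item Left-strong concavity of $f$ makes $\ell$ strongly proper.
\item For $f\ge0$, the empirical loss concentrates, at a rate set by the value of $f$ at $\mathrm{poly}(N)$.
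\item The last two hypotheses together make $\ell$ sample proper.
\end{enumerate}
\end{mainres}

The formal statements are Theorems~\ref{thm:strict}--\ref{thm:sample}, numbered as in~\cite{HMW}. Nearly all the work in the original proof goes into the second and third parts, which Table~\ref{tab:compare} compares with ours.

\begin{table}[h]
\centering\small
\begin{tabular}{p{0.15\textwidth}p{0.42\textwidth}p{0.33\textwidth}}
\toprule
 & Proof in~\cite{HMW} & Proof here\\
\midrule
Strong\newline properness
 & A Jensen gap on each level set, found by a constrained minimization and a two-case estimate. A second minimization combines the level sets.
 & The expectation of one tangent inequality, Markov's inequality, and $\E V^2\ge(\E V)^2$.\\[4pt]
Concentration
 & The pointwise bound $q_x\ge p_x/N$, conditioning on seeing no rare outcome, and Bernstein's inequality. Two further estimates use $f(z)\le c\sqrt z$ to undo the conditioning.
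 & Hoeffding's inequality for the capped loss and Markov's inequality for the rest. No conditioning and no growth assumption.\\
\bottomrule
\end{tabular}
\caption{\small The steps in the two main arguments.}\label{tab:compare}
\end{table}

\subsection{Related work}

The closest work is~\cite{HMW}, which contains the only earlier proof of these theorems that we know of. We invoke none of its results, but we keep several of its ideas: using curvature only where $p_x>q_x$, the cutoff $4N/\norm{\p-\q}_1$, treating rare outcomes separately, and deducing sample properness from the other two properties. Our Lemma~\ref{lem:cal} is an integrated form of its Lemma~1, adjusted to allow $p_x=0$. What we add is the argument through $W$ and the use of $\E Z\le N$ in place of a pointwise bound.

In forecasting, the principle that a finer calibrated forecast scores better is classical~\cite{DF,Brocker}. It is also standard to express calibration through test functions of the prediction, as Lemma~\ref{lem:cal} does; see, e.g.,~\cite{BGHN}.

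Strong properness is an analogue of Pinsker's inequality, and a pointwise quadratic bound followed by Cauchy--Schwarz is a well-known way to prove the latter~\cite[Chapter~2]{Tsybakov}. Beretta, Cesari, and Colomboni~\cite{BCC} recently found sharp Pinsker inequalities for Bregman divergences of Tsallis entropies. These apply to power losses, which we discuss in Section~\ref{sec:apply}. For the log loss with $\q=\p$, concentration with polylogarithmic dependence on $N$ was also studied by Zhao~\cite{Zhao}.

\section{Preliminaries}\label{sec:prelim}

Let $\X$ be a set of size $N$, and let $\p$ (the target) and $\q$ (the candidate) be distributions on it. Throughout, $\ell(\q,x)=f(1/q_x)$ for a function $f:[1,\infty)\to\R$, which we take to be differentiable, as does~\cite{HMW}. The expected loss is $\ell(\q;\p)=\sum_{x:p_x>0}p_x\,\ell(\q,x)$. If $\ph$ is the empirical distribution of $m\ge1$ independent samples from $\p$, then $\ell(\q;\ph)$ is the average loss on those samples.

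\begin{definition}[Left-strong concavity]
The function $f$ is \emph{$b(z)$-left-strongly concave} if, for all $z\ge1$ and $u,v\in[1,z]$,
\begin{equation}\label{eq:lsc}
f(u)\le f(v)+f'(v)(u-v)-\frac{b(z)}2(u-v)^2 .
\end{equation}
\end{definition}
In~\cite{HMW} this is required on $[0,z]$, which is a stronger condition. When $b\ge0$, it implies that $f$ is concave.

\begin{definition}[Calibration]
We write $\q\in\Cal(\p)$, and call $\q$ \emph{calibrated}, if $\p$ and $\q$ give equal mass to $\{x:q_x=t\}$ for every $t\in[0,1]$.
\end{definition}

Equivalently, $q_X$ has the same law under $X\sim\p$ as under $X\sim\q$. Clearly $\p\in\Cal(\p)$. The case $t=0$ shows that $q_x>0$ whenever $p_x>0$. Hence, for $\q\in\Cal(\p)$, the random variables
\[
Y=\frac1{p_X},\qquad Z=\frac1{q_X}\qquad(X\sim\p)
\]
take values in $[1,\infty)$, and $\ell(\p;\p)=\E f(Y)$ and $\ell(\q;\p)=\E f(Z)$.

The only outside result we need, apart from the inequalities of Markov, Jensen, and Cauchy--Schwarz, is Hoeffding's inequality~\cite{Hoeffding}: the mean $\bar U$ of $m$ independent copies of a random variable $U\in[0,b]$ satisfies $\Pr[\,|\bar U-\E U|\ge t\,]\le 2e^{-2mt^2/b^2}$ for all $t>0$.

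\section{Three Properties of a Loss Function}

We briefly recall the criteria of~\cite{HMW}. Each is required for all $\p$ and all $\q\in\Cal(\p)$.

\paragraph{Strong properness.} A loss is \emph{proper} over $\Cal$ if the excess loss $\ell(\q;\p)-\ell(\p;\p)$ is nonnegative, and \emph{strictly proper} if the excess is positive for $\q\ne\p$. Strong properness asks for a lower bound on the excess in terms of $\norm{\p-\q}_1^2$.

\paragraph{Sample properness.} When $\q$ is far from $\p$, a small sample should rank the two correctly: $\ell(\q;\ph)>\ell(\p;\ph)$ with probability at least $1-\delta$.

\paragraph{Concentration.} A small sample should also estimate the loss itself: $|\ell(\q;\ph)-\ell(\q;\p)|<\gamma$ with probability at least $1-\delta$.

\medskip
Sample sizes proportional to $\ln\frac1\delta$ are stated for $\delta\le\frac12$. Appendix~\ref{app:boundary} treats larger $\delta$. It also explains why our Theorem~\ref{thm:strict} takes its hypotheses from the summary of main results in~\cite{HMW} rather than from the formal statement there.

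\section{Main Results}

\subsection{Strict and Strong Properness}

We start with the two results about expected loss.

\begin{theorem}[Strict properness]\label{thm:strict}
If $f$ is non-decreasing and concave, then $\ell$ is proper over $\Cal$. If $f$ is also strictly concave, then $\ell$ is strictly proper over $\Cal$.
\end{theorem}

\begin{theorem}[Strong properness]\label{thm:strong}
Let $f$ be non-decreasing and $\frac{C(z)}{z^2}$-left-strongly concave, with $C$ nonnegative and non-increasing on $[1,\infty)$. If $\q\in\Cal(\p)$ and $\epsilon=\norm{\p-\q}_1>0$, then
\[
\ell(\q;\p)-\ell(\p;\p)\ \ge\ C\Big(\frac{4N}{\epsilon}\Big)\cdot\frac{\epsilon^2}{32}.
\]
\end{theorem}

The corresponding denominator in~\cite{HMW} is $128$. Calibration enters all four theorems through the following lemma.

\begin{lemma}\label{lem:cal}
If $\q\in\Cal(\p)$, then $\E[h(Z)(Z-Y)]\ge0$ for every function $h\ge0$, and $\E Z\le N$.
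\end{lemma}

\begin{proof}
By calibration, the mean of a function of $q_X$ can be computed under $\q$ instead of $\p$. So
\[
\E[h(Z)Z]=\sum_{x:\,q_x>0}h(1/q_x)\ \ge\sum_{x:\,p_x>0}h(1/q_x)=\E[h(Z)Y].
\]
With $h=1$, the first equality gives $\E Z\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Concavity gives $f(Z)-f(Y)\ge f'(Z)(Z-Y)$. The right side has nonnegative mean, by Lemma~\ref{lem:cal} with $h=f'$. If $\q\ne\p$, then $p_x>q_x$ for some $x$, so $Y\ne Z$ with positive probability. On that event, strict concavity makes the inequality strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $W=(1-Y/Z)_+$. Then $0\le W\le1$ and $\E W=\sum_x(p_x-q_x)_+=\epsilon/2$. Moreover,
\[
f(Z)-f(Y)\ \ge\ f'(Z)(Z-Y)+\tfrac12\,C(Z)\,W^2 .
\]
This is \eqref{eq:lsc} with $u=Y$ and $v=z=Z$ when $Y\le Z$, and it is concavity when $Y>Z$. Taking expectations and using Lemma~\ref{lem:cal} with $h=f'$, we get
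\begin{equation}\label{eq:key}
\ell(\q;\p)-\ell(\p;\p)\ \ge\ \tfrac12\E\big[C(Z)\,W^2\big].
\end{equation}
Put $M=4N/\epsilon$ and $V=W\cdot\Ind{Z\le M}$. Since $\E Z\le N$, Markov's inequality gives $\E V\ge\E W-\Pr[Z>M]\ge\epsilon/4$. Therefore
\[
\E\big[C(Z)\,W^2\big]\ \ge\ C(M)\E V^2\ \ge\ C(M)(\E V)^2\ \ge\ C(M)\,\frac{\epsilon^2}{16}.\qedhere
\]
\end{proof}

\subsection{Concentration}

We next pass from expected loss to empirical loss.

\begin{theorem}[Concentration]\label{thm:conc}
Let $f$ be nonnegative, non-decreasing, and concave. Let $\q\in\Cal(\p)$, $\gamma>0$, and $\delta\in(0,\frac12]$. If
\[
m\ \ge\ \frac{13\,f(\beta)^2\ln\frac1\delta}{\gamma^2}\qquad\text{for some }\ \beta\ge\frac{3N\sqrt m}{\delta},
\]
then $|\ell(\q;\ph)-\ell(\q;\p)|<\gamma$ with probability at least $1-\delta$.
\end{theorem}

Theorem~3 of~\cite{HMW} assumes in addition that $f(z)\le c\sqrt z$ and $m\le N$, and it takes $\beta=16N^8/(\delta\min(1,\gamma^2/c^2))$. This $\beta$ exceeds $3N\sqrt m/\delta$, so that theorem is a special case.

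The idea is to cap the loss at $f(K)$ for some $K$ much larger than $N$. The capped loss is bounded. What is left over has a tiny mean, because a nonnegative concave function has slope at most about $f(K)/K$ beyond $K$. This yields a more general bound, which does not require calibration.

\begin{proposition}\label{prop:conc}
Let $f$ be as in Theorem~\ref{thm:conc}, and let $\q$ be any distribution for which $\E Z\le N$. Let $m\ge1$, $\delta\in(0,1)$, and $K=3N\sqrt m/\delta$. With probability at least $1-\delta$,
\[
|\ell(\q;\ph)-\ell(\q;\p)|\ \le\ 2f(K)\sqrt{\frac{\ln(4/\delta)}{m}} .
\]
\end{proposition}

\begin{proof}
Write $f(Z)=U+R$, where $U=\min(f(Z),f(K))$ and $R=(f(Z)-f(K))_+$. The tangent to $f$ at $K$, evaluated at $Z$ and at $1$, gives
\[
R\le f'(K)\,Z\qquad\text{and}\qquad 0\le f(1)\le f(K)-f'(K)(K-1).
\]
Let $a=f(K)/\sqrt m$. Since $K-1\ge 2N\sqrt m/\delta$, it follows that
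\[
\E R\ \le\ \frac{Nf(K)}{K-1}\ \le\ \frac{\delta a}{2}.
\]
If $a=0$, then $U=R=0$ and we are done. Otherwise, let $\bar U$ and $\bar R$ be the sample means of $U$ and $R$, and let $L=\ln(4/\delta)>1$. By Markov's inequality, with probability at least $1-\delta/2$ both $\bar R$ and $\E R$ lie in $[0,a]$. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $|\bar U-\E U|\le a\sqrt{L/2}$. When both events hold, the total error is at most $a+a\sqrt{L/2}\le 2a\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Lemma~\ref{lem:cal} lets us apply Proposition~\ref{prop:conc}. As $f(K)\le f(\beta)$ and $\ln\frac4\delta\le3\ln\frac1\delta$, the squared error is at most $12f(\beta)^2\ln(1/\delta)/m<\gamma^2$.
\end{proof}

\subsection{Sample Properness}

As in~\cite{HMW}, the last property follows by estimating both losses to within half the gap between them.

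\begin{theorem}[Sample properness]\label{thm:sample}
In the setting of Theorem~\ref{thm:strong}, suppose that $f\ge0$ and $C(4N/\epsilon)>0$, and let $\delta\in(0,\frac12]$. If
\begin{equation}\label{eq:m}
m\ \ge\ \frac{2^{17}f(\beta)^2\ln\frac1\delta}{\big(C(4N/\epsilon)\,\epsilon^2\big)^2}
\end{equation}
for some $\beta\ge 6N\sqrt m/\delta$, then $\ell(\q;\ph)>\ell(\p;\ph)$ with probability at least $1-\delta$.
\end{theorem}

Theorem~4 of~\cite{HMW} has $m\le N$ and a value of $\beta$ that is at least $288N^8/\delta$, so it is again a special case.

\begin{proof}
Let $\gamma=C(4N/\epsilon)\epsilon^2/64$, so that $\ell(\q;\p)-\ell(\p;\p)\ge2\gamma$ by Theorem~\ref{thm:strong}. Condition~\eqref{eq:m} reads $m\ge32f(\beta)^2\ln(1/\delta)/\gamma^2$, and $\ln\frac2\delta\le2\ln\frac1\delta$. So Theorem~\ref{thm:conc} applies, with failure probability $\delta/2$, to each of the calibrated candidates $\q$ and $\p$. With probability at least $1-\delta$, both empirical losses differ from their means by less than $\gamma$.
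\end{proof}

\subsection{Application to Specific Loss Functions}\label{sec:apply}

The proof of the main results is now complete. For many natural losses, inequality~\eqref{eq:key} gives more: no cutoff is needed, and the coefficient of $\epsilon^2$ no longer depends on $\epsilon$.

\begin{corollary}\label{cor:clean}
In the setting of Theorem~\ref{thm:strong}, if $C$ is positive and $1/C$ is concave, then $\ell(\q;\p)-\ell(\p;\p)\ge C(N)\,\epsilon^2/8$.
\end{corollary}

\begin{proof}
By Jensen's inequality, $\E[1/C(Z)]\le1/C(\E Z)\le1/C(N)$. By Cauchy--Schwarz, $\epsilon^2/4=(\E W)^2\le\E[C(Z)W^2]\cdot\E[1/C(Z)]$. Now use~\eqref{eq:key}.
\end{proof}

By Taylor's theorem, a nonnegative, non-increasing $C$ is admissible whenever $f''(z)\le-C(z)/z^2$ for all $z\ge1$. For example, $f(z)=\ln\ln(ez)$ has $-z^2f''(z)=1/\ln(ez)+1/\ln^2(ez)$, so we can take $C(z)=1/\ln(ez)$. Table~\ref{tab:losses} lists this and three other losses.

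\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
$\ell(\q,x)$ & $C(z)$ & Theorem~2 of~\cite{HMW} & Corollary~\ref{cor:clean}\\
\hline
$\ln(1/q_x)$ & $1$ & $\epsilon^2/128$ & $\epsilon^2/8$\\
$\ln\ln(e/q_x)$ & $1/\ln(ez)$ & $\epsilon^2/(128\ln(4eN/\epsilon))$ & $\epsilon^2/(8\ln(eN))$\\
$-\sqrt{q_x}$ & $3/(4\sqrt z)$ & $3\epsilon^{5/2}/(1024\sqrt N)$ & $3\epsilon^2/(32\sqrt N)$\\
$-q_x$ & $2/z$ & $\epsilon^3/(256N)$ & $\epsilon^2/(4N)$
\end{tabular}
\caption{\small Lower bounds on the excess loss of a calibrated $\q$ with $\norm{\p-\q}_1=\epsilon$.}\label{tab:losses}
\end{table}

Arguments tailored to a single loss can give better constants. Pinsker's inequality does so in the first row. In the last two rows, the excess loss of a calibrated candidate is a multiple of the Bregman divergence of a Tsallis entropy, and~\cite{BCC} gives the same rates with better constants.

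\section{Discussion}

Calibration plays two separate roles in these proofs, one for each part of Lemma~\ref{lem:cal}. It gives the first-order term of the excess loss the right sign, and it bounds the mean of $1/q_X$. For a fixed $f$, all four theorems therefore hold for every candidate with $\E Z\le N$ and $\E[f'(Z)(Z-Y)]\ge0$. These are two scalar constraints, whereas calibration imposes one constraint for each level set. It would be interesting to know whether they are easier to enforce during training. We have not revisited the extension to approximate calibration in the appendix of~\cite{HMW}.

\appendix

\section{Boundary Cases of the Original Statements}\label{app:boundary}

Read literally, three statements in~\cite{HMW} include cases that the proofs there do not address. We settle them here to show that our formulations lose nothing. The main text does not depend on this appendix.

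\paragraph{Hypotheses for strict properness.}
The summary of main results in~\cite{HMW} asks for $f$ to be strictly concave and increasing, while its Theorem~1 mentions only concavity. Both extra conditions are needed. A constant $f$ is concave, and its loss is not strictly proper. The strictly concave $f(z)=-z^2$ gives a loss that is not even proper: for $\p=(1,0)$ and the calibrated $\q=(\frac12,\frac12)$, we have $\ell(\q;\p)=-4<-1=\ell(\p;\p)$. Monotonicity can be dropped when $\p$ has full support. In that case the two sums in the proof of Lemma~\ref{lem:cal} are equal for every real-valued $h$, and our proof goes through.

\paragraph{Concentration with $\delta>\frac12$.}
For any fixed $\delta_0<1$, Proposition~\ref{prop:conc} gives Theorem~\ref{thm:conc} for all $\delta\le\delta_0$, with $13$ replaced by a constant depending on $\delta_0$. No constant works for all $\delta<1$, even under the hypotheses of~\cite{HMW}. Take $f(z)=\sqrt z$, $\p=\q=(\frac15,\frac45)$, and $\gamma=\frac1{10}$. As $\delta\to1$, the required sample size tends to $0$, so $m=1$ qualifies. But the loss on one sample always differs from its mean by at least $\sqrt5/10>\gamma$.

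\paragraph{Sample properness with $\delta>\frac12$.}
Here the original statement remains true, with the constant in~\eqref{eq:m}. Let $g=C(4N/\epsilon)\epsilon^2/32$, and let $G\ge g$ be the excess loss of $\q$. In~\cite{HMW} it is assumed that $f(z)\le c\sqrt z$, and
\[
\beta=\frac{288N^8}{\delta\min\big(1,(g/(4c))^2\big)}\ \ge\ \Big(\frac{64\,cN}{g}\Big)^2 .
\]
Let $\tilde f=\min(f,f(\beta))$. Then $0\le f(z)-\tilde f(z)\le cz/\sqrt\beta$. As $\E Y,\E Z\le N$, replacing $f$ by $\tilde f$ lowers each of $\E f(Y)$ and $\E f(Z)$ by at most $g/64$. Let $A$ and $A'$ be the sample means of $\tilde f(Z)-f(Y)$ and $\tilde f(Z)-\tilde f(Y)$. Then $A\le A'$, and by~\eqref{eq:m} and $\ln\frac1\delta\ge1-\delta$,
\[
\tfrac{63}{64}G\le\E A\le\E A'\le\tfrac{65}{64}G,
\qquad
\operatorname{Var}A'\le\frac{f(\beta)^2}{m}\le\frac{G^2}{128(1-\delta)} .
\]
Since $0<\E A\le\E\big[A'\,\Ind{A>0}\big]$, Cauchy--Schwarz gives
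\[
\Pr[A>0]\ \ge\ \frac{(\E A)^2}{\E[(A')^2]}\ \ge\ \frac{0.96}{1.04+\frac1{128(1-\delta)}}\ \ge\ 1-\delta ,
\]
where the last step uses $1-\delta<\frac12$. The claim follows because $\ell(\q;\ph)-\ell(\p;\ph)\ge A$.

\end{document}
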